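\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ball}{\mathcal{B}_B}
\newcommand{\tH}{\tilde H}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\risk}{\varepsilon_{\mathrm{risk}}}
\newcommand{\SGD}{\mathrm{SGD}}

\title{Differentially Private Smooth Generalized Linear Models in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the upper bound of Arora, Bassily, Guzm\'an, Menart and Ullah for $(\epsilon,\delta)$-differentially private generalized linear models with smooth, non-negative, convex losses. Given $n$ samples in dimension $d$ and a bound $B\ge1$ on the norm of the optimal predictor, the excess population risk is
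$\tilde O\big(\frac{B}{\sqrt n}+\min\big\{\frac{B^2}{(n\epsilon)^{2/3}},\frac{\sqrt d B^2}{n\epsilon}\big\}\big)$.
The original proof uses an average stability analysis of noisy gradient descent and a random projection. We derive both terms of the minimum from one elementary lemma on a single pass of stochastic gradient descent. The argument needs no generalization bound, no dimensionality reduction and no concentration inequality. It retains the dependence on every problem parameter, removes the factors of $\log n$, and reduces the number of gradient evaluations from $n^2$ to $n$. An independent appendix gives a short analysis of the two original algorithms.
\end{abstract}

\section{Introduction}
Most of the theory of differentially private (DP) convex optimization assumes a Lipschitz loss, which excludes least squares regression. A smooth non-negative loss does become Lipschitz on a ball of radius $B$, but the constant grows with $B$. The Lipschitz theory then gives a statistical error of $B^2/\sqrt n$, where non-private methods achieve $B/\sqrt n$.

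The main theorem of Arora et al.~\cite{ABG22} is that a private learner can keep the $B/\sqrt n$ term, and that for generalized linear models (GLMs) the additional cost of privacy can be bounded independently of the dimension. We prove this theorem from first principles and the Gaussian mechanism.

\subsection{Related Work}
The optimal rates for Lipschitz convex losses are due to \cite{BST14,BFTT19}, and dimension independent rates for Lipschitz GLMs to \cite{JT14,SSTT21}. The work closest to ours is that of Feldman, Koren and Talwar \cite{FKT20}. Algorithm~\ref{alg:phased} is their Phased SGD, and the idea of comparing each phase with the previous one is theirs. The method was applied to Lipschitz GLMs in \cite{BGM21}. In our setting its known guarantee has the $B^2/\sqrt n$ term, as \cite{ABG22} point out before turning to full-batch noisy gradient descent (Noisy GD).

The other ingredients of our proof are also known. The regret inequality for smooth non-negative losses appears in \cite{SST10}. The sensitivity bound for SGD is from \cite{HRS16}, and \cite{WLK17} combined it with output perturbation. That a GLM sees Gaussian noise in only one direction was observed in \cite{JT14}, and was used with smoothness in \cite[Theorem 3]{ABG22}. Bounding gradients by projecting onto a ball also follows \cite{ABG22}. We prove what we use from all of these works.

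Average stability for smooth non-negative losses is studied in \cite{LY20,SK22,NHKK22}, and under privacy in \cite{WLYZ22}. Other dimension independent results rely on the trace of the Hessian \cite{MMZ22}, or on random projections for squared and Lipschitz smooth losses \cite{LPA25}. We know of no earlier proof of the full theorem apart from the original one.

\subsection{Our Contributions}
\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.5cm}|p{7.2cm}|p{4.6cm}|}
\hline
 & Proof in \cite{ABG22} & Proof in Section~\ref{sec:main}\\
\hline\hline
Low dimension & Generalization gap from average stability; average stability from regret; regret of Noisy GD & Lemma~\ref{lem:pass} and a geometric series\\
\hline
High dimension & Johnson--Lindenstrauss (JL) embedding; the above repeated with a random smoothness parameter; conversion of tail bounds to moments & Lemma~\ref{lem:pass} and a Taylor expansion\\
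\hline
Privacy & Composition over $n$ steps; failure event of the embedding & One Gaussian mechanism per sample\\
\hline
Gradients & $n^2$ & at most $n$\\
\hline
\end{tabular}
\caption{\small Steps in the two proofs. The alternative high dimensional argument in \cite[Theorem 3]{ABG22} invokes the smooth Rademacher complexity bound of \cite{SST10} and incurs an extra $Y^2/\sqrt n$.}
\label{tab:compare}
\end{table}

\paragraph{Smooth non-negative GLMs.}
Consider an $H$-smooth GLM with features of norm at most $X$ and loss at zero at most $Y^2$, and put $R=\sqrt H BX$. For $n\ge R^2/Y^2$ and $\epsilon=O(\log(1/\delta))$, we prove that an $(\epsilon,\delta)$-DP algorithm attains expected excess risk
\begin{equation}\label{eq:rate}
O\left(\frac{RY}{\sqrt n}+\min\left\{\frac{R(Y+R)\sqrt{d\log(1/\delta)}}{n\epsilon},\ \frac{(R^{4/3}Y^{2/3}+R^2)\log^{1/3}(1/\delta)}{(n\epsilon)^{2/3}}\right\}\right).
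\end{equation}
These are the rates of \cite[Theorems 1 and 2]{ABG22}, without the factors of $\log n$ in the second.\footnote{No upper limit on $\epsilon$ is written in \cite{ABG22}, but the noise level used there requires one. Gaussian noise of $\sqrt{\log(1/\delta)}/\epsilon$ times the sensitivity has typical privacy loss of order $\epsilon^2/\log(1/\delta)$ for large $\epsilon$. Our Theorems~\ref{thm:low} and~\ref{thm:high} cover every $\epsilon>0$ and $n\ge1$.} As in those theorems, the algorithm is given $B$, and the first rate holds for all smooth non-negative convex losses, GLM or not. Table~\ref{tab:compare} compares the proofs. The lower bounds, Lipschitz results and model selection procedure of \cite{ABG22} are separate results that we do not revisit.

\paragraph{Noisy GD and the JL method.}
The theorems of \cite{ABG22} also name particular algorithms. Appendix~\ref{app:original} recovers the guarantees for these algorithms, with a single leave-one-out inequality in place of the average stability lemmas. The proof of \eqref{eq:rate} does not use the appendix.

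\subsection{Techniques}
A single pass of SGD evaluates each iterate on a fresh sample, so it bounds the population risk directly. The usual analysis charges the pass an additive error $\eta G^2$, where $\eta$ is the step size and $G$ bounds the gradients. This is the source of the $B^2/\sqrt n$ term. We instead keep the error in multiplicative form, as a factor $(1-\eta\tH)^{-1}$ on the risk of the comparator, where $\tH$ is the smoothness. The constant $G$ then enters only through the noise.

Our observation is that this form passes through the phases of \cite{FKT20} at no cost. The factors multiply, and since the step sizes decay geometrically their product is $1+O(\eta\tH)$. This gives the low dimensional rate. Running only one phase gives the high dimensional rate.

\section{Preliminaries}
\paragraph{Risk minimization.}
Throughout, for each data point $z$, the loss $\ell(\cdot;z):\re^d\to[0,\infty)$ is convex and $\tH$-smooth (its gradient is $\tH$-Lipschitz), and $\ell(0;z)\le Y^2$. The population risk is $L(w)=\E_{z\sim\cD}\,\ell(w;z)$. In risk bounds, the dataset is $S\sim\cD^n$, and $w^*$ is a minimizer of $L$ lying in $\ball=\{w:\norm w\le B\}$. We write $\risk(w)=L(w)-L(w^*)$ and note that $L(w^*)\le L(0)\le Y^2$. Let $\Pi$ be the Euclidean projection onto $\ball$, which is non-expansive. Set
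\[
R=\sqrt{\tH}B,\qquad G=2Y\sqrt{\tH}+2\tH B,\qquad\text{so that}\quad GB=2R(Y+R).
\]

\begin{fact}\label{fact:smooth}
Let $f:\re^d\to[0,\infty)$ be convex and $\beta$-smooth. Then (a) $\norm{\nabla f(w)}^2\le2\beta f(w)$ for all $w$, and (b) the map $w\mapsto w-\eta\nabla f(w)$ is non-expansive for $0\le\eta\le2/\beta$.
\end{fact}
Part (a) follows from $0\le f(w-\nabla f(w)/\beta)\le f(w)-\norm{\nabla f(w)}^2/(2\beta)$. For (b), expand the squared distance and use $\norm{\nabla f(u)-\nabla f(v)}^2\le\beta\ip{\nabla f(u)-\nabla f(v)}{u-v}$ \cite[Theorem 2.1.5]{Nes04}. Applying (a) at the origin and then smoothness gives
\begin{equation}\label{eq:grad}
\norm{\nabla\ell(w;z)}\le Y\sqrt{2\tH}+\tH B\le G/\sqrt2\qquad\text{for all }w\in\ball .
\end{equation}

\paragraph{Generalized linear models.}
The loss is an $H$-smooth GLM if $z=(x,y)$ with $\norm x\le X$, and $\ell(w;z)=\phi_y(\ip wx)$ for convex $H$-smooth functions $\phi_y:\re\to[0,\infty)$. In this case we take $\tH=HX^2$. Our $X$ and $Y$ are the quantities $\norm{\mathcal X}$ and $\norm{\mathcal Y}$ of \cite{ABG22}.

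\paragraph{Differential privacy.}
Two datasets are neighbors if one arises from the other by replacing a point. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in\cE]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in\cE]+\delta$ for all neighbors $S,S'$ and all measurable $\cE$. The sensitivity of a vector-valued query is the largest Euclidean distance between its values on neighbors. We fix $\epsilon>0$ and $\delta\in(0,1)$, and let
\[
\kappa=\frac{\sqrt{2(\epsilon+\log(1/\delta))}}{\epsilon}.
\]

\begin{fact}[Gaussian mechanism \cite{BS16}]\label{fact:gauss}
Answering $T$ adaptively chosen queries of sensitivity $\Delta$, each with independent $\cN(0,\sigma^2I)$ noise, is $(\epsilon,\delta)$-DP if $\sigma\ge\kappa\Delta\sqrt T$.
\end{fact}
The privacy parameter given in \cite{BS16} is $\rho+2\sqrt{\rho\log(1/\delta)}$ with $\rho=T\Delta^2/(2\sigma^2)$. This is at most $\epsilon$, because our condition implies $\sqrt\rho\le\sqrt{\epsilon+\log(1/\delta)}-\sqrt{\log(1/\delta)}$. Section~\ref{sec:main} needs only $T=1$.

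\section{Smooth Non-negative GLMs}\label{sec:main}
Given a starting point $v\in\re^d$, a block $Z=(z_1,\dots,z_m)$ and a step size $\eta>0$, define
\[
w_1=\Pi(v),\qquad w_{t+1}=\Pi\big(w_t-\eta\nabla\ell(w_t;z_t)\big),\qquad \SGD(v,Z,\eta)=\frac1m\sum_{t=1}^m w_t\in\ball .
\]

\begin{lemma}\label{lem:pass}
Let $\eta\tH\le1$ and $\bar w=\SGD(v,Z,\eta)$. As a function of $Z$, the point $\bar w$ has sensitivity at most $2\eta G$. If $Z\sim\cD^m$, then for every $u\in\ball$,
\begin{equation}\label{eq:pass}
(1-\eta\tH)\,\E L(\bar w)\le L(u)+\frac{\norm{v-u}^2}{2\eta m}.
\end{equation}
\end{lemma}
\begin{proof}
Two runs on neighboring blocks agree until they reach the replaced point. That step separates them by at most $2\eta G$, by \eqref{eq:grad}. Later steps do not increase the distance, by Fact~\ref{fact:smooth}(b). Averaging proves the first claim.

For the second claim, convexity and Fact~\ref{fact:smooth}(a) give
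\[
\norm{w_{t+1}-u}^2\le\norm{w_t-u}^2-2\eta\big(\ell(w_t;z_t)-\ell(u;z_t)\big)+2\eta^2\tH\,\ell(w_t;z_t).
\]
Summing over $t$ and using $\norm{w_1-u}\le\norm{v-u}$,
\[
(1-\eta\tH)\sum_{t=1}^m\ell(w_t;z_t)\le\sum_{t=1}^m\ell(u;z_t)+\frac{\norm{v-u}^2}{2\eta}.
\]
Since $w_t$ is independent of $z_t$, we have $\E\,\ell(w_t;z_t)=\E L(w_t)$. Take expectations, divide by $m$ and use the convexity of $L$.
\end{proof}

Both regimes use the following algorithm, with different numbers of phases.

\begin{algorithm}[h]
\caption{Phased SGD \cite{FKT20}}
\label{alg:phased}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, radius $B$, step size $\eta\le1/(4\tH)$, first block size $m$, last phase $K$
\STATE $v_0=0$
\FOR{$j=0$ to $K$}
\STATE $m_j=2^{-j}m$, \quad $\eta_j=4^{-j}\eta$, \quad $\sigma_j=2\kappa G\eta_j$
\STATE $\bar w_j=\SGD(v_j,S_j,\eta_j)$, where $S_j$ consists of the next $m_j$ unused points of $S$
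\STATE $v_{j+1}=\bar w_j+\xi_j$, where $\xi_j\sim\cN(0,\sigma_j^2I_d)$
\ENDFOR
\ENSURE $\hat w=v_{K+1}$
\end{algorithmic}
\end{algorithm}

\paragraph{Privacy.}
Suppose that a point of $S_j$ is replaced. The law of $v_j$ does not change. Given $v_j$, the release of $v_{j+1}$ is $(\epsilon,\delta)$-DP by Lemma~\ref{lem:pass} and Fact~\ref{fact:gauss}. The remaining phases post-process $v_{j+1}$ using unchanged points. Hence Algorithm~\ref{alg:phased} is $(\epsilon,\delta)$-DP for every choice of $B$. It evaluates at most $n$ gradients.

\subsection{Low dimensional regime}
Here the loss need not be a GLM, and we halve the blocks until one point is left.

\begin{theorem}\label{thm:low}
Let $K$ be the largest integer with $2^{K+1}-1\le n$, let $m=2^K$, and let
$\eta=\min\Big\{\frac1{4\tH},\frac{B}{Y\sqrt{\tH n}},\frac{B}{\kappa G\sqrt d}\Big\}$.
Then Algorithm~\ref{alg:phased} is $(\epsilon,\delta)$-DP and
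\[
\E\,\risk(\hat w)=O\left(\frac{RY}{\sqrt n}+\frac{R^2}{n}+\frac{\kappa GB\sqrt d}{n}\right).
\]
\end{theorem}
\begin{proof}
The blocks contain $2m-1\le n$ points in total, and $m>n/4$. Put $N=\eta\kappa^2G^2d/m$. Apply \eqref{eq:pass} to phase $0$ with $u=w^*$. Apply it to each phase $j\ge1$, conditionally on the earlier phases, with $u=\bar w_{j-1}$, so that $v_j-u=\xi_{j-1}$. This gives
\begin{align*}
(1-\eta_0\tH)\,\E L(\bar w_0)&\le L(w^*)+\frac{B^2}{2\eta m},\\
(1-\eta_j\tH)\,\E L(\bar w_j)&\le\E L(\bar w_{j-1})+\frac{d\sigma_{j-1}^2}{2\eta_jm_j}=\E L(\bar w_{j-1})+32\cdot2^{-j}N .
\end{align*}
Multiply the $j$th inequality by $\prod_{i<j}(1-\eta_i\tH)\le1$ and sum over $j$. The intermediate risks cancel. Since $\prod_{i\le K}(1-\eta_i\tH)\ge1-\sum_i\eta_i\tH\ge1-\frac43\eta\tH$, we obtain
\[
\Big(1-\tfrac43\eta\tH\Big)\,\E L(\bar w_K)\le L(w^*)+\frac{B^2}{2\eta m}+32N .
\]
For $\eta\tH\le\frac14$ we have $(1-\frac43\eta\tH)^{-1}\le1+2\eta\tH\le\frac32$. The last noise vector has mean zero and $\eta_K=\eta/m^2$, so by smoothness it adds at most $\tH d\sigma_K^2/2\le N/2$ to the expected risk. Using $L(w^*)\le Y^2$ and $m>n/4$,
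\[
\E\,\risk(\hat w)\le\frac{3B^2}{\eta n}+2\eta\tH Y^2+\frac{194\,\eta\kappa^2G^2d}{n}.
\]
Substituting $\eta$ proves the claim.
\end{proof}

\subsection{High dimensional regime}
For a GLM one phase is enough, because the final noise affects a prediction only through a one-dimensional Gaussian.

\begin{theorem}\label{thm:high}
Let $\ell$ be an $H$-smooth GLM. Let $K=0$, $m=n$ and
$\eta=\min\Big\{\frac1{4\tH},\frac{B}{Y\sqrt{\tH n}},\big(\frac{B^2}{\tH\kappa^2G^2n}\big)^{1/3}\Big\}$.
Then Algorithm~\ref{alg:phased} is $(\epsilon,\delta)$-DP and
\[
\E\,\risk(\hat w)\le\frac{3RY}{\sqrt n}+\frac{4R^2}{n}+3\left(\frac{\kappa RGB}{n}\right)^{2/3}.
\]
\end{theorem}
\begin{proof}
For fixed $x$, the variable $\ip{\xi_0}x$ is independent of $\bar w_0$, with mean zero and variance at most $\sigma_0^2X^2$. Smoothness of $\phi_y$ therefore gives $\E L(\hat w)\le\E L(\bar w_0)+HX^2\sigma_0^2/2$. Apply \eqref{eq:pass} with $u=w^*$, and use $(1-\eta\tH)^{-1}\le1+2\eta\tH\le2$ and $L(w^*)\le Y^2$. We get
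\[
\E\,\risk(\hat w)\le\frac{B^2}{\eta n}+2\eta\tH Y^2+2\eta^2\tH\kappa^2G^2 .
\]
Substituting $\eta$ proves the claim.
\end{proof}

\begin{corollary}
For an $H$-smooth GLM with $n\ge R^2/Y^2$ and $\epsilon=O(\log(1/\delta))$, Algorithm~\ref{alg:phased} attains the rate \eqref{eq:rate}.
\end{corollary}
\begin{proof}
Here $R^2/n\le RY/\sqrt n$ and $\kappa=O(\sqrt{\log(1/\delta)}/\epsilon)$. Substitute $GB=2R(Y+R)$ in Theorems~\ref{thm:low} and~\ref{thm:high}, and use the setting with the smaller bound. This choice does not depend on the data.
\end{proof}

\appendix
\section{Guarantees for Noisy GD and the JL Method}\label{app:original}
The multiplicative form also shortens the analysis of the algorithms used in \cite{ABG22}. This appendix is independent of Section~\ref{sec:main}.

\subsection{Low Dimension}
Let $\hat L=\frac1n\sum_{i=1}^n\ell(\cdot;z_i)$. Noisy GD with $T=n$ steps draws independent $\xi_t\sim\cN(0,\sigma^2I_d)$ and computes
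\[
w_1=0,\qquad w_{t+1}=\Pi\big(w_t-\eta(\nabla\hat L(w_t)+\xi_t)\big),\qquad\hat w=\frac1n\sum_{t=1}^nw_t .
\]

\begin{theorem}\label{thm:gd}
Let $\sigma\ge0$ and $\eta=\min\Big\{\frac{B}{\sqrt n\max\{\sqrt{\tH}Y,\sigma\sqrt d\}},\frac1{4\tH}\Big\}$. Noisy GD satisfies
\[
\E L(\hat w)-\min_{u\in\ball}L(u)\le\frac{14RY}{\sqrt n}+\frac{8R^2}{n}+\frac{4B\sigma\sqrt d}{\sqrt n},
\]
and it is $(\epsilon,\delta)$-DP if $\sigma^2\ge2\kappa^2G^2/n$.
\end{theorem}
For $\epsilon\le\log(1/\delta)$, the choice $\sigma^2=8G^2\log(1/\delta)/(n\epsilon^2)$ meets the privacy condition. With $n\ge R^2/Y^2$, this gives \cite[Theorem 1]{ABG22} with the same parameters.

\begin{proof}
By \eqref{eq:grad}, each query $\nabla\hat L(w_t)$ has sensitivity at most $\sqrt2G/n$, so Fact~\ref{fact:gauss} gives privacy.

Draw a fresh point $z_0\sim\cD$. Put $f=\ell(\cdot;z_0)$ and $F=\hat L+f/n$. The function $F$ is non-negative, convex, $2\tH$-smooth and symmetric in $z_0,\dots,z_n$. Let $v_t$ be the iterates obtained with $F$ in place of $\hat L$ and with the same noise, and let $a_t=\norm{\nabla f(w_t)}$. Since $\nabla\hat L=\nabla F-\nabla f/n$, Fact~\ref{fact:smooth}(b) applied to $F$ gives
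\[
\norm{w_{t+1}-v_{t+1}}\le\norm{w_t-v_t}+\eta a_t/n .
\]
Such leave-one-out recursions are standard \cite{SK22}. We evaluate the gradient along the run that omits $z_0$, because convexity then gives $f(w_t)-f(v_t)\le a_t\norm{w_t-v_t}$ with the same $a_t$. Summing and using Fact~\ref{fact:smooth}(a),
\begin{equation}\label{eq:loo}
\sum_{t=1}^n\big(f(w_t)-f(v_t)\big)\le\frac\eta n\sum_{1\le s<t\le n}a_sa_t\le\frac\eta2\sum_{t=1}^na_t^2\le\eta\tH\sum_{t=1}^nf(w_t).
\end{equation}
Next, let $u$ minimize $L$ over $\ball$. Convexity and Fact~\ref{fact:smooth}(a) applied to $F$ give
\[
\E\norm{v_{t+1}-u}^2\le\E\norm{v_t-u}^2-2\eta\,\E\big[F(v_t)-F(u)\big]+4\eta^2\tH\,\E F(v_t)+\eta^2\sigma^2d .
\]
By symmetry, $\E F(v_t)=(1+\frac1n)\E f(v_t)$, and also $\E F(u)=(1+\frac1n)L(u)$. Summing over $t$ and dividing by $2\eta(n+1)$,
\[
(1-2\eta\tH)\,\frac1n\sum_{t=1}^n\E f(v_t)\le L(u)+\frac{B^2}{2\eta n}+\frac{\eta\sigma^2d}{2}.
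\]
Combine this with \eqref{eq:loo}, the identity $\E f(w_t)=\E L(w_t)$ and the convexity of $L$ to get
\[
(1-3\eta\tH)\,\E L(\hat w)\le L(u)+\frac{B^2}{2\eta n}+\frac{\eta\sigma^2d}{2}.
\]
Finally, $(1-3\eta\tH)^{-1}\le1+12\eta\tH\le4$ and $L(u)\le Y^2$. Hence $\E L(\hat w)-L(u)$ is at most $12\eta\tH Y^2+2B^2/(\eta n)+2\eta\sigma^2d$, and substituting $\eta$ proves the claim.
\end{proof}

\subsection{High Dimension}
Let $\ell$ be an $H$-smooth GLM. We take the Gaussian JL matrix $\Phi\in\re^{k\times d}$, whose entries are independent $\cN(0,1/k)$ variables. For fixed $u$ and $x$ we use two standard facts. First, $\ip{\Phi u}{\Phi x}$ has mean $\ip ux$ and variance at most $2\norm u^2\norm x^2/k$. Second, $\norm{\Phi x}^2$ is distributed as $\norm x^2\chi_k^2/k$, so that $\mathbb P[\norm{\Phi x}>2\norm x]\le e^{-k/2}$ and $\E\norm{\Phi x}^8\le105\norm x^8$.

The JL method runs Noisy GD on $(\Phi x_i,y_i)_{i=1}^n$ to obtain $\tilde w\in\re^k$, and outputs $\hat w=\Phi^\top\tilde w$. It uses the step size of Theorem~\ref{thm:gd} and $\sigma^2=8G^2\log(1/\delta)/(n\epsilon^2)$, with $(\tH,B,d,\delta)$ replaced by $(4\tH,2B,k,\delta/2)$ throughout.

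\begin{theorem}[{cf.\ \cite[Theorem 2]{ABG22}}]
Let $\epsilon\le\log(1/\delta)$ and $n\ge R^2/Y^2$. Let $k_0=\big(\frac{Rn\epsilon}{Y+R}\big)^{2/3}$ and $k=\lceil k_0+6\log(2n/\delta)\rceil$. The JL method is $(\epsilon,\delta)$-DP and
\[
\E\,\risk(\hat w)=\tilde O\left(\frac{RY}{\sqrt n}+\frac{R^2}{k_0}\right)=\tilde O\left(\frac{RY}{\sqrt n}+\frac{R^{4/3}Y^{2/3}+R^2}{(n\epsilon)^{2/3}}\right).
\]
\end{theorem}
\begin{proof}
The choice of $k$ gives $(n+2)e^{-k/2}\le\delta/(2n^2)$. Two neighboring datasets contain at most $n+1$ distinct features. Except with probability $\delta/2$, all their images have norm at most $2X$. For such $\Phi$ the privacy claim of Theorem~\ref{thm:gd} applies with $\delta/2$, so the method is $(\epsilon,\delta)$-DP.

Draw a fresh point $(x_0,y_0)$ and put $D=\phi_{y_0}(\ip{\tilde w}{\Phi x_0})-\phi_{y_0}(\ip{\Phi w^*}{\Phi x_0})$. The first Gaussian fact and the smoothness of $\phi_{y_0}$ give $\E\,\risk(\hat w)\le\E D+R^2/k$.

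Let $\cE$ be the event that $\norm{\Phi w^*}\le2B$ and $\norm{\Phi x_i}\le2X$ for $0\le i\le n$. Conditionally on $\Phi$ and $\cE$, the $n+1$ embedded points are still i.i.d., and their losses are $4\tH$-smooth. Theorem~\ref{thm:gd} therefore applies to their conditional law, and yields
\[
\E[D\mid\cE]=\tilde O\left(\frac{RY}{\sqrt n}+\frac{R(Y+R)\sqrt k}{n\epsilon}\right).
\]
To handle $\cE^c$, note that $|\phi_y(s)-\phi_y(0)|\le\sqrt{2H}Y|s|+Hs^2/2$. Both arguments in $D$ have absolute value at most $(2B+\norm{\Phi w^*})\norm{\Phi x_0}$, whose fourth moment is $O(B^4X^4)$. Thus $(\E D^2)^{1/2}=O(RY+R^2)$. Since $\mathbb P[\cE^c]\le n^{-2}$, Cauchy--Schwarz bounds the contribution of $\cE^c$ by $O((RY+R^2)/n)=O(RY/\sqrt n)$.

If $k_0\ge1$, then $k_0\le k=\tilde O(k_0)$, and the claim follows from $R(Y+R)\sqrt{k_0}/(n\epsilon)=R^2/k_0$. If $k_0<1$, then $\nabla L(w^*)=0$ and smoothness give directly
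\[
\E\,\risk(\hat w)\le\frac H2\,\E\big(\ip{\tilde w}{\Phi x_0}-\ip{w^*}{x_0}\big)^2\le5R^2\le\frac{5R^2}{k_0}.\qedhere
\]
\end{proof}

\end{document}
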